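# A Short Proof of a Corrected Convergence Bound for Federated Learning with Heterogeneous Local Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the convergence theorem of Zhu, Shi, Fu, Zhou, Wu and Fu for federated learning (FL) with heterogeneous local updates. The setting has smooth local losses, a strongly convex global loss, bounded gradient dissimilarity, exact local gradients, and device sampling with replacement. We show that the theorem is false as printed: its drift constant is linear in the number of local updates, where a quadratic dependence is needed. For a deterministic server scaling factor, we then give a short, self-contained proof of the corrected theorem. The proof controls each local trajectory by one number, the largest norm of its running gradient averages. It keeps the original contraction factor and gives better constants than a direct repair of the original argument. It also recovers the printed constants under one explicit extra condition, which always holds when no device performs more than five local updates. Finally, we derive the optimal bandwidth allocation of the same paper from monotonicity alone.

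**Index Terms:** Federated learning, heterogeneous local updates, device selection, convergence analysis, bandwidth allocation.

## I. Introduction

Federated learning (FL) lets edge devices train a common model while their data stay local [1]. Since devices differ in speed, they may complete different numbers of local updates per round. The FedNova algorithm [2] compensates by normalizing each device's progress. The authors in [3] combined FedNova with probabilistic device selection over a wireless network. Their main result [3, Theorem 1] states that the expected optimality gap contracts in every round, up to an additive error.

The main work in proving such a bound is to control the drift of the local models. The authors in [2]–[4] sum the squared drifts along a trajectory, expand each into a further sum of gradients, and solve the resulting inequality. The authors in [5] unroll a recursion for the squared drift. For exact gradients, unsquared recursions lead to geometric factors in the number of updates [6]–[8], which must then be estimated. The recent analysis in [9] reaches its one-round bound through separate lemmas on sampling, drift and dissimilarity along trajectories. Some of the length of [2], [4], [5], [9] is due to gradient noise, which is absent from [3] and from this paper.

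Once the drift is controlled, a round is one step of stochastic gradient descent with a biased gradient. The descent computation for such a step is standard [10], and we reproduce it below. The authors in [11] likewise treated inexact local work as a relative gradient error in meta-learning.

However, the drift estimate in [3] omits a factor, and the omission affects the statement as well as the proof. **The printed theorem is false, so we prove a corrected version and identify a range in which the printed version holds.** We make three contributions.

- We prove the corrected bound under the smoothness, strong convexity and dissimilarity assumptions of [3], for any deterministic server scaling factor. The simplification is in the drift estimate, which needs no induction, nested sums or geometric factors. Bounding a maximum in terms of itself is a classical device from differential equations. Applied to running gradient averages, it controls the bias and the sampling variance together, so the two external lemmas used in [3] are not needed.
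- We give scalar counterexamples showing that both the printed learning-rate range and the printed error term must change. A further example shows that the scaling factor cannot in general depend on the sampled devices.
- We give a direct proof of the bandwidth allocation in [3, Theorem 2], without convexity or Karush–Kuhn–Tucker conditions.

Section II sets up the model, and Section III states the convergence results. Section IV treats bandwidth allocation, Section V presents the counterexamples, and Section VI concludes. The main proofs are in the Appendix.

## II. System Model

### A. Learning Model and Local Updates

An edge server and $N$ devices minimize

$$F(\boldsymbol\theta)=\sum_{n=1}^N\mu_nF_n(\boldsymbol\theta),\qquad \boldsymbol\theta\in\mathbb R^d, \tag{1}$$

where the weights $\mu_n>0$ sum to one. The initial model $\boldsymbol\theta^{(0,0)}$ is fixed. In round $t$, device $n$ starts from the global model, $\boldsymbol\theta_n^{(t,0)}=\boldsymbol\theta^{(t,0)}$. It takes a prescribed number $e_n^t\ge1$ of gradient steps with learning rate $s>0$:

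$$\boldsymbol\theta_n^{(t,k+1)}=\boldsymbol\theta_n^{(t,k)}-s\nabla F_n(\boldsymbol\theta_n^{(t,k)}). \tag{2}$$

As is customary (see, e.g., [9]), we define this trajectory for every device, whether or not it is selected.

### B. Device Selection and Aggregation

The server draws $K$ indices $n_1,\dots,n_K$, independently of each other and of the past, with $\Pr(n_j=n)=\mu_n$. It then sets

$$\boldsymbol\theta^{(t+1,0)}=\boldsymbol\theta^{(t,0)}+\frac{\tau_{\rm eff}^t}{K}\sum_{j=1}^K\frac{\boldsymbol\theta_{n_j}^{(t,e_{n_j}^t)}-\boldsymbol\theta^{(t,0)}}{e_{n_j}^t}. \tag{3}$$

Two rules for the scaling factor appear in [3, Eqs. (6) and (8)]:

$$\text{(a)}\quad \tau_{\rm eff}^t=\sum_{n=1}^N\mu_ne_n^t,\qquad\qquad \text{(b)}\quad \tau_{\rm eff}^t=\sum_{j=1}^K\mu_{n_j}e_{n_j}^t. \tag{4}$$

Both the statement and the proof of [3, Theorem 1] treat $\tau_{\rm eff}^t$ as a constant outside the expectation. Accordingly, we let $\tau_{\rm eff}^t$ be any deterministic positive number. This covers rule (a), and it covers rule (b) when $\mu_ne_n^t$ does not depend on $n$. Section V-D shows that the bound can fail under rule (b) otherwise.

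We abbreviate $\eta_t=\tau_{\rm eff}^ts$ and $E_t=\max_{1\le n\le N}e_n^t$.

### C. Latency Model

A selected device uploads $Id$ bits, where $I$ is the number of bits per parameter. With bandwidth $b>0$, its latency in the round is

$$T^n(b)=c_n+\frac{Id}{b\log_2(1+a_n/b)}, \tag{5}$$

and we set $T^n(0)=\infty$. Here $c_n$ is the fixed sum of its downlink and computation times. The constant $a_n=h_np^{\max}/N_0>0$ is its received power divided by the noise spectral density.

## III. Convergence Analysis

In this section, we recall the claim of [3] and state its correction. We use the same three assumptions.

**Assumption 1 (Smoothness).** *Every $\nabla F_n$ is $L$-Lipschitz.*

Then $\nabla F$ is also $L$-Lipschitz, and integration along a segment gives

$$F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac L2\|\boldsymbol y-\boldsymbol x\|^2. \tag{6}$$

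**Assumption 2 (Strong Convexity).** *There is $\mu>0$ such that, for all $\boldsymbol x,\boldsymbol y$,*

$$F(\boldsymbol y)\ge F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac\mu2\|\boldsymbol y-\boldsymbol x\|^2. \tag{7}$$

The local losses need not be convex. Let $\boldsymbol\theta^*$ be the minimizer of $F$.

**Lemma 1 (Polyak–Łojasiewicz Inequality).** *Under Assumption 2, $\|\nabla F(\boldsymbol x)\|^2\ge2\mu[F(\boldsymbol x)-F(\boldsymbol\theta^*)]$ for all $\boldsymbol x$.*

*Proof.* Minimize both sides of (7) over $\boldsymbol y$. □

**Assumption 3 (Bounded Gradient Dissimilarity).** *There are $\beta_1\ge1$ and $\beta_2\ge0$ such that, for all $\boldsymbol x$,*

$$\sum_{n=1}^N\mu_n\|\nabla F_n(\boldsymbol x)\|^2\le\beta_2+\beta_1\|\nabla F(\boldsymbol x)\|^2. \tag{8}$$

Write $\Gamma_t=\mathbb E[F(\boldsymbol\theta^{(t,0)})]-F(\boldsymbol\theta^*)$. With the drift constant $D$ set to

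$$D_0=2s^2L^2E_t,$$

[3, Theorem 1] claims that the conditions

$$D<\frac1{2\beta_1+1},\qquad s<1,\qquad \eta_t\mu<4,\qquad \eta_tL<\frac{K}{18K+12\beta_1} \tag{9}$$

imply

$$\Gamma_{t+1}\le\Big(1-\frac{\eta_t\mu}4\Big)\Gamma_t+\frac{\eta_t\beta_2}2\left[\frac{(3\eta_tL+1)D}{1-D}+\frac{3\eta_tL}K\right]. \tag{10}$$

The first inequality of [3, Eq. (34)] bounds $\|\sum_{k<e}\boldsymbol v_k\|^2$ by $\sum_{k<e}\|\boldsymbol v_k\|^2$, which omits a factor $e$. Restoring this factor and averaging it over $e=0,\dots,e_n^t-1$ multiplies the drift constant by $(E_t-1)/2$. The repaired argument therefore shows that (9) implies (10) with $D$ set to

$$D_1=s^2L^2E_t(E_t-1).$$

The same dependence $E_t(E_t-1)$ appears in [2]. Our main result contains this repaired statement.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\tau_{\rm eff}^t$ be deterministic. Suppose that $s$ and a number $D$ satisfy*

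$$\frac{s^2L^2(E_t-1)^2}2\le D\le\frac1{2\beta_1+1},\qquad \eta_tL\le\min\Big\{1,\frac K{12\beta_1}\Big\}. \tag{11}$$

*Then*

$$\Gamma_{t+1}\le\rho_t\Gamma_t+\delta_t,\qquad \rho_t=1-\frac{\eta_t\mu}4,\qquad \delta_t=\frac{\eta_t\beta_2}2\left[\frac D{1-D}+\frac{3\eta_tL}K\right]. \tag{12}$$

*In particular, (9) implies (10) for every $D\ge s^2L^2(E_t-1)^2/2$, including $D=D_1$ and $D=D_1/2$.*

*Proof.* See Appendix A. □

Iterating the theorem bounds the gap over the whole training procedure.

**Corollary 1.** *If the hypotheses of Theorem 1 hold in rounds $0,\dots,\tau-1$, with $D$ allowed to depend on the round, then*

$$\Gamma_\tau\le\Gamma_0\prod_{t=0}^{\tau-1}\rho_t+\sum_{t=0}^{\tau-1}\delta_t\prod_{i=t+1}^{\tau-1}\rho_i. \tag{13}$$

*Proof.* By (6) and (7), $\mu\le L$. Hence $\rho_t\ge3/4>0$, and (12) can be applied repeatedly. □

The proof of Theorem 1 also gives a range in which the printed statement needs no change.

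**Corollary 2.** *Let Assumptions 1–3 hold, let $\tau_{\rm eff}^t$ be deterministic, and suppose that*

$$KsL\,(E_t^2-6E_t+1)\le\tau_{\rm eff}^t. \tag{14}$$

*Then (9) implies (10) with the printed constant $D=D_0$.*

*Proof.* See Appendix B. □

**Remark 1.** Condition (14) holds whenever $E_t\le5$, and it holds in any fixed instance once $s$ is small enough. It also follows from (9) when $K\le18$ and $\tau_{\rm eff}^t=E_t$, as happens under rule (a) with equal numbers of local updates.

## IV. System Latency Minimization

### A. Problem Formulation

Fix the nonempty set $S$ of selected devices and the total bandwidth $B>0$. The bandwidth problem of [3] is

$$\underset{B_n\ge0}{\text{minimize}}\ \ \max_{n\in S}T^n(B_n)\qquad\text{subject to}\quad\sum_{n\in S}B_n\le B. \tag{15}$$

### B. Optimal Bandwidth Allocation

Let $T_0=\max_{n\in S}(c_n+Id\ln2/a_n)$. For $T>T_0$, define

$$\alpha_n=\frac{Id\ln2}{a_n(T-c_n)}\in(0,1),\qquad b_n(T)=\frac{-a_n\alpha_n}{W_{-1}(-\alpha_n\exp(-\alpha_n))+\alpha_n}. \tag{16}$$

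Here $W_{-1}$ is the lower real branch of the Lambert function, that is, the inverse of $w\mapsto w\exp(w)$ on $(-\infty,-1]$.

**Theorem 2.** *The equation $\sum_{n\in S}b_n(T)=B$ has exactly one root $T^*>T_0$. The unique solution of (15) is $B_n=b_n(T^*)$, and it gives every selected device the latency $T^*$.*

*Proof.* See Appendix C. □

**Remark 2.** This is [3, Theorem 2] with the branch made explicit. The principal branch would make the denominator in (16) zero. A Lambert-function solution and its computation by bisection appear earlier in [7, Theorem 1 and Algorithm 1].

## V. Counterexamples

All examples have $d=1$ and $L=1$ and satisfy Assumptions 1–3. We omit the round index from the parameters and write $x$ and $x^+$ for consecutive global models.

### A. The Printed Rate Fails for Identical Devices

Take $N=400$, $\mu_n=1/400$, $F_n(x)=x^2/2$, $e_n=400$ and $K=1$. Rule (b) gives the constant $\tau_{\rm eff}=1$, and we have $\mu=\beta_1=1$ and $\beta_2=0$. For $s=1/50$, conditions (9) hold with $D=D_0$, since $D_0=0.32<1/3$ and $\eta<1/30$.

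Thus (10) predicts $F(x^+)\le(1-\frac1{200})F(x)$. In fact,

$$x^+=\Big(1-\frac{1-(1-s)^{400}}{400}\Big)x,$$

so for $x\ne0$ we have $F(x^+)>(1-\frac1{400})^2F(x)>(1-\frac1{200})F(x)$.

The dissimilarity assumption in [3] is worded as holding for all $\beta_1\ge1$ and $\beta_2\ge0$. This example satisfies even that literal reading.

### B. The Printed Learning-Rate Range Allows Divergence

Take $N=K=2$ and $m=1600$, with

$$\mu_1=\tfrac1{m+1},\quad e_1=m,\quad F_1(x)=-\tfrac{x^2}2,\qquad\quad \mu_2=\tfrac m{m+1},\quad e_2=1,\quad F_2(x)=\tfrac{x^2}2.$$

Both rules in (4) give $\tau_{\rm eff}=2m/(m+1)$. Here $F(x)=\mu x^2/2$ with $\mu=\frac{m-1}{m+1}$, and we may take $\beta_1=\mu^{-2}<1.01$ and $\beta_2=0$. For $s=1/100$ we have $D_0=0.32$ and $\eta<1/50$, so (9) holds with $D=D_0$. Thus (10) predicts $\Gamma_t\to0$.

However, $(1+s)^{100}\ge2$ gives $(1+s)^m\ge2^{16}$. For $x\neq0$, it follows that

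$$\frac{\mathbb E[x^+\mid x]}{x}=1+\tau_{\rm eff}\left(\frac{(1+s)^m-1}{m(m+1)}-\mu_2s\right)>1+(0.02-0.01).$$

From any nonzero initial model, the mean grows geometrically in absolute value. Jensen's inequality then gives $\Gamma_t\to\infty$.

### C. The Error Term Must Be Quadratic in the Number of Updates

This example uses the known fact that local updates shift the fixed point on heterogeneous quadratics [12], [13].

Let $K=N$ be even, $\mu_n=1/N$ and $e_n=E$, so that both rules give $\tau_{\rm eff}=E$. Half of the devices have the loss $x^2/2+x$, and the others have the loss $-x$. All losses are convex, $F(x)=x^2/4$ and $\mu=1/2$. Since $\frac12[(x+1)^2+1]\le x^2+\frac32$, we may take $\beta_1=4$ and $\beta_2=3/2$. Conditions (9) hold with $D=D_0$ whenever $\eta=sE\le1/50$.

Put $a=\frac1E\sum_{k<E}(1-s)^k$. Then

$$\mathbb E[x^+\mid x]=x-\frac\eta2\,[a(x+1)-1].$$

Starting from $\bar x=1/a-1$, the mean does not move, so $\mathbb E[F(x^+)]\ge F(\bar x)$. Moreover, $(1-s)^k\le1/(1+ks)\le1-ks/2$ for $ks\le1$, which gives $\bar x\ge1-a\ge s(E-1)/4$. Any valid bound $\Gamma_1\le(1-\eta\mu/4)\Gamma_0+\delta$ therefore requires

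$$\delta\ge\frac\eta8F(\bar x)\ge\frac{\eta\,s^2(E-1)^2}{512}, \tag{17}$$

however large $K$ is. Up to a constant factor, this matches the drift term of (12) at the smallest admissible $D$.

Now fix $\eta=1/50$ and let $E=K\to\infty$. The right side of (17) tends to $\eta^3/512>0$. The printed error term tends to zero, because $D_0=2\eta^2/E$. Hence (10) fails with $D=D_0$ even for convex local losses.

### D. A Random Scaling Factor Creates a Bias

Take $N=2$, $K=1$, $e_1=e_2=1$ and $(\mu_1,\mu_2)=(\frac13,\frac23)$, with $F_1(x)=(x+2)^2/2$ and $F_2(x)=(x-1)^2/2$. Then $F'(x)=x$, $\mu=\beta_1=1$ and $\beta_2=2$. Under rule (b), the scaling factor is the weight of the sampled device, so

$$\mathbb E[x^+\mid x]=x-s(5x-2)/9.$$

From $x=1/5$, the mean moves away from the minimizer, and the expected gap increases. For small $s$, both (10) and (12) (with $D=0$) would predict a decrease, whichever value $\tau_{\rm eff}\in[\frac13,\frac23]$ is inserted. Indeed, their contraction is of order $s$, while their error terms are $O(s^2)$.

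## VI. Conclusion

We showed that the convergence bound of [3] fails as printed and holds, for a deterministic scaling factor, once its drift constant is made quadratic in the number of local updates. A single maximum over running gradient averages reduces the corrected bound to one standard descent computation. The printed constants remain valid under condition (14), and the optimal bandwidth allocation follows from monotonicity. As in [3], the analysis concerns exact local gradients.

## Appendix

### A. Proof of Theorem 1

Condition on $\boldsymbol\theta=\boldsymbol\theta^{(t,0)}$, and write $\eta=\eta_t$, $\boldsymbol g=\nabla F(\boldsymbol\theta)$ and $\boldsymbol g_n=\nabla F_n(\boldsymbol\theta)$.

*1) One device.* For $1\le e\le e_n^t$, let $\boldsymbol G_n^e=\frac1e\sum_{k<e}\nabla F_n(\boldsymbol\theta_n^{(t,k)})$, and put $R_n=\max_e\|\boldsymbol G_n^e\|$. By (2), the displacement after $k\ge1$ steps is $-sk\boldsymbol G_n^k$, whose norm is at most $skR_n$. Assumption 1 and the lower bound on $D$ give

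$$\|\boldsymbol G_n^e-\boldsymbol g_n\|\le\frac1e\sum_{k<e}LskR_n=\frac{sL(e-1)}2R_n\le\sqrt{D/2}\;R_n. \tag{18}$$

At an index $e$ attaining the maximum, (18) and $\|\boldsymbol u+\boldsymbol v\|^2\le2\|\boldsymbol u\|^2+2\|\boldsymbol v\|^2$ yield $R_n^2\le2\|\boldsymbol g_n\|^2+DR_n^2$. The full average $\boldsymbol G_n=\boldsymbol G_n^{e_n^t}$ therefore satisfies

$$\|\boldsymbol G_n\|^2\le R_n^2\le\frac{2\|\boldsymbol g_n\|^2}{1-D},\qquad \|\boldsymbol G_n-\boldsymbol g_n\|^2\le\frac D2R_n^2\le\frac{D\|\boldsymbol g_n\|^2}{1-D}. \tag{19}$$

*2) One round.* The update (3) is $\boldsymbol\theta^{(t+1,0)}=\boldsymbol\theta-\eta\bar{\boldsymbol G}$, where $\bar{\boldsymbol G}=\frac1K\sum_j\boldsymbol G_{n_j}$ has mean $\boldsymbol h=\sum_n\mu_n\boldsymbol G_n$. The draws are independent, so $\mathbb E\|\bar{\boldsymbol G}\|^2\le\|\boldsymbol h\|^2+\frac1K\sum_n\mu_n\|\boldsymbol G_n\|^2$. By (6) and $\eta L\le1$,

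$$\begin{aligned}
\mathbb E[F(\boldsymbol\theta^{(t+1,0)})]-F(\boldsymbol\theta)
&\le-\eta\langle\boldsymbol g,\boldsymbol h\rangle+\frac\eta2\|\boldsymbol h\|^2+\frac{\eta^2L}{2K}\sum_n\mu_n\|\boldsymbol G_n\|^2\\
&=\frac\eta2\Big(-\|\boldsymbol g\|^2+\|\boldsymbol h-\boldsymbol g\|^2+\frac{\eta L}K\sum_n\mu_n\|\boldsymbol G_n\|^2\Big)\\
&\le\frac\eta2\Big(-\|\boldsymbol g\|^2+C\big(\beta_2+\beta_1\|\boldsymbol g\|^2\big)\Big),
\end{aligned} \tag{20}$$

where $C=(D+2\eta L/K)/(1-D)$. The last line uses Jensen's inequality $\|\boldsymbol h-\boldsymbol g\|^2\le\sum_n\mu_n\|\boldsymbol G_n-\boldsymbol g_n\|^2$, then (19), then (8).

*3) Constants.* By (11), $D\le1/3$. Hence $C\le\frac D{1-D}+\frac{3\eta L}K$, and (11) gives $\beta_1C\le\frac12+\frac14$. The right side of (20) is thus at most $-\frac\eta8\|\boldsymbol g\|^2+\delta_t$. Applying Lemma 1 and taking the expectation over $\boldsymbol\theta$ proves (12).

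For the final assertion, (9) implies the upper bounds in (11), and $\delta_t$ is at most the error term in (10). □

### B. Proof of Corollary 2

Write $\eta=\eta_t$ and $y=\eta L/K$. By (9), we have $D_0<1/3$, $y<1/30$ and $\eta L<1$. Condition (14) gives

$$\tfrac12s^2L^2(E_t-1)^2=D_0+\tfrac12s^2L^2(E_t^2-6E_t+1)\le D_0+\tfrac y2<1.$$

The derivation of (20) used only $\frac12s^2L^2(E_t-1)^2\le D<1$ and $\eta L\le1$ from (11). It therefore applies with $D=D_0+y/2$. For this choice,

$$1+C=\frac{1+2y}{1-D_0-y/2}\le\frac{1+3y}{1-D_0},$$

because cross-multiplication reduces the inequality to $(1+3y)/2\le1-D_0$, which holds. Since $y\le\eta L$,

$$C\le\frac{(3y+1)D_0}{1-D_0}+3y\le\frac{(3\eta L+1)D_0}{1-D_0}+\frac{3\eta L}K.$$

The last expression is the bracket in (10). Using $\beta_1D_0/(1-D_0)\le1/2$ and (9), we also get

$$\beta_1C\le\frac12+\eta L\,\frac{6K+12\beta_1}{4K}\le\frac34.$$

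Now (20), Lemma 1 and the expectation over $\boldsymbol\theta$ give (10) with $D=D_0$. □

### C. Proof of Theorem 2

Substitute $z=\ln(1+a_n/b)>0$ in (5) to obtain

$$T^n(b)=c_n+\frac{Id\ln2}{a_n}\cdot\frac{\exp(z)-1}z.$$

The last fraction equals $\sum_{j\ge0}z^j/(j+1)!$, which increases strictly from $1$ to $\infty$. Hence $T^n(b)$ decreases continuously and strictly in $b$, from $\infty$ to $c_n+Id\ln2/a_n$. For each $T>T_0$, exactly one bandwidth $b$ satisfies $T^n(b)=T$.

This equation reads $z+\alpha_n=\alpha_n\exp(z)$. With $w=-(z+\alpha_n)$, it becomes $w\exp(w)=-\alpha_n\exp(-\alpha_n)$. The map $w\mapsto w\exp(w)$ is injective on $[-1,\infty)$, which contains $-\alpha_n$. Since $w\ne-\alpha_n$, we must have $w<-1$, so $w=W_{-1}(-\alpha_n\exp(-\alpha_n))$. Therefore

$$b=\frac{a_n}{\exp(z)-1}=\frac{a_n\alpha_n}z=b_n(T).$$

Thus $b_n$ is the inverse of $T^n$. It follows that $\sum_{n\in S}b_n(T)$ decreases continuously and strictly from $\infty$ to $0$ on $(T_0,\infty)$, and equals $B$ at a unique $T^*$.

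The allocation $B_n=b_n(T^*)$ is feasible and gives every device the latency $T^*$. Any feasible allocation with maximum latency at most $T^*$ has $B_n\ge b_n(T^*)$ for every $n$. These lower bounds already sum to $B$, so all of them are equalities. □
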